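# When Is Finer Better? A Classification of Microscaling Element Formats

Claude

*Autonomous unpublished manuscript*

## Abstract

Reducing the block size of a microscaling format can increase its quantization error. This inversion has been attributed to the quantization of the scales, which suggests that finer blocks are safe when scales are exact. We ask for which element formats that is true, and find that the answer depends only on the number of exponent bits of the *elements*. With at most one exponent bit, finer blocks never increase the expected squared error of independent symmetric unimodal data. With two, as in FP4, this holds for all Gaussian scale mixtures but fails for log-concave data. With three or more, it fails even for i.i.d. Gaussian data. For an arbitrary grid we determine the largest possible inversion on unimodal data, which is a factor of about 1.898 for FP4. We then treat FP4 with UE4M3 or UE5M3 scales. On Gaussian scale mixtures, only the three lowest rounding thresholds of the scale can cause inversion, and on Gaussian data the error is U-shaped in the block size. Changing the rounding rule at the bottom of the scale range removes the inversion without any scale search.

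## 1 Introduction

Low-precision formats for language models now share one scale among as few as 16 or 32 elements (Rouhani et al., 2023). Smaller blocks cost storage, and the cost is accepted because a smaller block has a smaller maximum and hence a finer effective grid.

Fasoli et al. (2026) found that this expectation can fail. With FP4 elements and UE4M3 scales, narrow tensors have a larger mean squared error (MSE) at block size 8 than at 16. With non-quantized scales their curves are ordered as expected. They support this ordering by numerical evidence and by an intuition that they note is not strict.

Whether the ordering is a theorem matters for format design. If it is, better scales can always remove the inversion. If it is not, some inversion belongs to the element grid, and better scales cannot remove it. This paper settles the question and makes three contributions:

- A classification of all integer and floating-point element formats according to the data on which finer is better, for all block sizes at once.
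- The exact worst-case inversion of every element grid on unimodal data, and a criterion on the gaps of the grid for there to be none.
- For FP4 with FP8 scales, a proof that inversion on Gaussian scale mixtures comes from three thresholds, and a rounding rule that eliminates it.

## 2 Background

### 2.1 Formats and data

An element format is a symmetric grid with nonnegative levels $0=c_0<\dots<c_L=m$ and gaps $g_k=c_k-c_{k-1}$. For $u\ge0$, let $q(u)$ be the nearest level and $\varepsilon(u)=(u-q(u))^2$. A magnitude $z$ quantized at scale $s$ has squared error
$$\ell_s(z)=s^2\varepsilon(z/s),\qquad \ell_0(z)=z^2.$$
A block with absolute maximum $t$ uses the scale $S(t)$, where $S$ is nondecreasing. *Exact scales* means $S(t)=t/m$.

For $x\ge1$ and $h=2^{-y}$, the format E$x$M$y$ consists of the multiples of $h$ in $[0,1]$ and the numbers $2^k(1+jh)$ with $0\le k\le2^x-2$ and $0\le j<1/h$. Formats with $x\le1$ are uniform grids, that is, integer formats. FP4 is E2M1, with levels $0,\frac12,1,\frac32,2,3,4,6$.

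All laws are symmetric and have finite variance. A law is *unimodal* if its density is nonincreasing on $(0,\infty)$. A *Gaussian scale mixture* is the law of $\sigma Z$, with $Z$ standard Normal and $\sigma>0$ independent of $Z$. Examples include the Laplace, logistic and Student-$t$ laws (Andrews and Mallows, 1974).

For independent $X_1,X_2,\dots$, let $D_N$ be the expected squared error of $X_1$ in the block $(X_1,\dots,X_N)$. For i.i.d. data this is the MSE at block size $N$. A format is **monotone** on a class of laws if $D_n\le D_N$ whenever $n<N$ and each $X_i$ has a law in the class. These laws may differ, which allows for outlier channels. For such data, refining a partition into blocks cannot increase the expected error of any entry.

### 2.2 Recent work on block size

Fasoli et al. (2026) model the Gaussian MSE as a sum of three terms, integrate it numerically, and propose UE5M3 scales. Schaefer and Tabak (2026) trace the inversion to zero and subnormal scales. In their simulations it survives the exclusion of the zero scale, and disappears when that exclusion is combined with the two-candidate search of Cook et al. (2025). It also disappears under exhaustive search. Neither paper proves monotonicity for a scale computed from the maximum alone.

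Soloveychik et al. (2022) give asymptotic error bounds for Gaussian block formats. Yoshida (2023) derives the law of absmax-normalized Gaussian entries. Von Berg et al. (2026) study the Gaussian error of a uniform grid as a function of a deterministic scale.

We also use three classical ideas: Khintchine's representation of unimodal laws as mixtures of uniform laws, Descartes' rule of signs for exponential sums, and the Fourier–Mellin analysis of log-periodic functions (Flajolet et al., 1995). The periodic dependence of floating-point noise on the logarithm of the input level is also known; see Widrow and Kollár (2008).

## 3 Error dependency on block size

### 3.1 Non-quantized scales

**Theorem 1.** *With exact scales, and for every $y\ge0$:*

1. *E$x$M$y$ is monotone on unimodal laws if and only if $x\le1$.*
2. *E$x$M$y$ is monotone on Gaussian scale mixtures if and only if $x\le2$. For $x\ge3$, monotonicity already fails for i.i.d. standard Normal data.*

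| Elements | Gaussian | Gaussian scale mixtures | Log-concave | Unimodal |
|---|---|---|---|---|
| INT4, INT8, E1M$y$ | yes | yes | yes | yes |
| FP4 E2M1, FP6 E2M3 | yes | yes | no | no |
| FP6 E3M2, FP8 E4M3, E5M2 | no | no | no | no |

Thus **the ordering observed for FP4 with exact scales is a theorem, but it depends on both the grid and the data**. Our Gaussian counterexamples for $x\ge3$ are small inversions at block sizes above $10^6$. They show where the guarantee ends, and we do not claim that they matter at deployed sizes.

The failure on unimodal data can be measured exactly. Define
$$I(u)=\int_0^u\varepsilon(v)\,dv,\qquad \rho(u)=\frac{I(u)}{u^3}.$$

**Theorem 2.** *For any grid with exact scales, the supremum of $D_n/D_N$ over $n<N$ and independent unimodal entries is*
$$R=\max_{0<u\le v\le m}\frac{\rho(v)}{\rho(u)}.$$
*The supremum is the same for i.i.d. entries with density proportional to $e^{-|z|^p}$, $p\ge2$. Moreover, $R=1$ if and only if*
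$$c_{k-1}\,g_k^2\le\sum_{i<k}g_i^3\qquad\text{for all }k. \tag{1}$$
*For FP4, $R=\rho(6-\sqrt7/4)\big/\rho(4+\sqrt{10}/8)\approx1.898$.*

Condition (1) says that no gap exceeds the length-weighted root mean square of the gaps below it. Hence **among grids with nondecreasing gaps, only the uniform grid is monotone on unimodal laws**. Our construction approaches $R$ with large blocks. Appendix D gives an FP4 inversion with exact scales between block sizes 32 and 512.

### 3.2 FP4 with FP8 scales

Now let $S(t)$ be $t/6$ rounded to the nearest value of a finite floating-point format with subnormals and at least two mantissa bits. This covers UE4M3 and UE5M3, whose least positive values are $s_{\min}=2^{-9}$ and $2^{-17}$. The three lowest thresholds at which $S$ changes are $3s_{\min}$, $9s_{\min}$ and $15s_{\min}$.

**Theorem 3.** *For FP4 with these scales:*

1. *For independent Gaussian scale mixtures and $n<N$,*
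$$D_n-D_N\le5s_{\min}^2\,\Pr\big(|X_i|\le15s_{\min}\text{ for }2\le i\le n\big).$$
2. *For i.i.d. $\mathcal N(0,\sigma^2)$ data and every $\sigma>0$, there is a finite $N^*\ge1$ with*
$$D_1>\dots>D_{N^*}\le D_{N^*+1}<D_{N^*+2}<\cdots.$$

So **the Gaussian error has a single valley**. Once refinement starts to increase the error, every further refinement increases it again.

## 4 Theoretical framework

### 4.1 Conditioning on the other elements

Let $f$ be the density of $|X_1|$. Let $M_k=\max(|X_2|,\dots,|X_{k+1}|)$, with $M_0=0$. Conditioning on the maximum of the *other* elements gives
$$D_N=\mathbb E\,G(M_{N-1}),\qquad G(t)=\int_0^\infty\ell_{S(\max(z,t))}(z)f(z)\,dz. \tag{2}$$
The function $G$ does not depend on $N$ and is linear in $f$. Since $M_{n-1}\le M_{N-1}$, a nondecreasing $G$ gives $D_n\le D_N$. By linearity, it suffices to check uniform densities for the unimodal class and Gaussian densities for the scale mixtures.

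With exact scales, an element that is the block maximum has no error, so
$$G(t)=\int_0^t\ell_{t/m}(z)f(z)\,dz. \tag{3}$$

Suppose instead that $S$ steps from $s_{k-1}$ to $s_k$ at thresholds $t_1<t_2<\cdots$. Then $G$ is constant between thresholds. Crossing $t_k$ changes the scale only for $z\le t_k$, so $G$ jumps there by
$$J_k=\int_0^{t_k}\big(\ell_{s_k}-\ell_{s_{k-1}}\big)f\,dz. \tag{4}$$
For i.i.d. data, with $F_k=\Pr(|X_1|\le t_k)$, this gives the exact formula
$$D_{N+1}-D_N=\sum_kJ_k(1-F_k)F_k^{N-1}. \tag{5}$$

Both cases are governed by one function of the grid,
$$W(u)=\int_0^uq(v)\big(q(v)-v\big)\,dv=\frac{3I(u)-u\,\varepsilon(u)}2=-\frac{u^4\rho'(u)}2. \tag{6}$$
These equalities follow by differentiation. On each rounding cell $W$ is concave. Since $\partial_s\ell_s(z)=2sW'(z/s)$ almost everywhere,
$$\partial_s\int_0^t\ell_sf\,dz=2s^2\int_0^{t/s}W'(u)f(su)\,du. \tag{7}$$
For Gaussian data we write $\varphi(u)=e^{-\lambda u^2}$ and
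$$P(T,\lambda)=\int_0^TW'\varphi\,du=W(T)\varphi(T)+2\lambda\int_0^TuW\varphi\,du. \tag{8}$$

### 4.2 Non-quantized scales: unimodal data

*Proof of Theorem 2.* For $f$ uniform on $[0,a]$, equation (3) becomes
$$G_a(t)=\frac{\min(a,t)^3}{a}\,\rho\big(m\min(a/t,1)\big).$$
The first factor is nondecreasing in $t$, and the argument of $\rho$ is nonincreasing. Hence $G_a(t)\le R\,G_a(t')$ for $t\le t'$. Every nonincreasing density is a mixture of these uniform densities, so (2) gives $D_n\le RD_N$.

For sharpness, take i.i.d. magnitudes with density $f_p\propto e^{-(z/a)^p}$ and let $p\to\infty$. Since $\ell_s(z)\le z^2$, dominated convergence shows that the corresponding $G$ tends to $G_a$ uniformly.

Fix $t>a$ and put $N_p(t)=\lceil e^{(t/a)^p}\rceil$. For small $\eta>0$, there are constants $C,c>0$ such that for large $p$,
$$\Pr(|X|>t+\eta)\le Ce^{-((t+\eta)/a)^p},\qquad \Pr(|X|>t-2\eta)\ge c\,e^{-((t-\eta)/a)^p}.$$
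After multiplication by $N_p(t)$, the first probability tends to $0$ and the second to $\infty$. Thus $M_{N_p(t)-1}\to t$ in probability. As $G_a$ is bounded and continuous at $t$,
$$D_{N_p(t)}\to G_a(t). \tag{9}$$
The ratios $G_a(t)/G_a(t')$ with $a<t<t'$ have supremum $R$.

By (6), $R=1$ if and only if $W\ge0$ on $[0,m]$. Since $W(0)=0$ and $W(m)>0$, concavity reduces this to the cell boundaries $b_k=c_{k-1}+g_k/2$. There $I(b_k)=\sum_{i<k}g_i^3/12+g_k^3/24$ and $\varepsilon(b_k)=g_k^2/4$, so
$$W(b_k)=\frac18\Big(\sum_{i<k}g_i^3-c_{k-1}g_k^2\Big). \tag{10}$$
This proves (1).

For FP4, $W\ge0$ on $[0,\frac74]$, and
$$W(u)=\begin{cases}\frac1{16}-(u-2)^2,&\frac74\le u\le\frac52,\\[2pt] \frac3{16}-\frac32(u-3)^2,&\frac52\le u\le\frac72,\\[2pt] \frac5{16}-2(u-4)^2,&\frac72\le u\le5,\\[2pt] \frac{21}{16}-3(u-6)^2,&u\ge5.\end{cases} \tag{11}$$
At the sign changes of $W$ we have $\rho=\varepsilon/(3u^2)$. The successive local minima and maxima of $\rho$ are therefore:

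| $u$ | $\frac94$ | $3-\frac1{\sqrt8}$ | $3+\frac1{\sqrt8}$ | $4-\frac{\sqrt{10}}8$ | $4+\frac{\sqrt{10}}8$ | $6-\frac{\sqrt7}4$ |
|---|---|---|---|---|---|---|
| $10^3\rho$ | 4.115 | 5.949 | 3.705 | 4.008 | 2.696 | 5.117 |

The last pair gives the largest ratio. ∎

Part 1 of Theorem 1 follows. Uniform grids satisfy (1) with equality, and for $x\ge2$ the first doubled gap violates it.

### 4.3 Non-quantized scales: Gaussian scale mixtures

Let $f=c\,e^{-\lambda z^2}$ and $s=t/m$. Since $\ell_s(t)=0$, equations (3) and (7) give
$$G'(t)=\frac{2cs^2}{m}P(m,\lambda s^2).$$
It therefore suffices to show that $P(m,\lambda)\ge0$ for every $\lambda\ge0$. The first lemma gives more than this for FP4, as we will need for quantized scales.

**Lemma 4** (Appendix A). *For FP4, all $T\in[5,7]$ and all $\lambda\ge0$,*
$$P(T,\lambda)\ge\Big(\tfrac34-3(T-6)^2\Big)e^{-\lambda T^2}.$$

**Lemma 5** (Appendix B). *For E2M$y$ with $y\ne1$, $P(m,\lambda)>0$ for all $\lambda\ge0$.*

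With three exponent bits, the grid is close to a floating-point grid with unlimited range. The Gaussian error of such a grid oscillates with the logarithm of the scale, and the maximum of a large block is concentrated enough to follow that oscillation.

**Lemma 6** (Appendix C). *For E$x$M$y$ with $x\ge3$, exact scales and i.i.d. standard Normal data, $D_n>D_N$ for some $n<N$.*

Lemma 4 at $T=6$, together with Lemmas 5 and 6 and part 1, proves part 2 of Theorem 1. ∎

### 4.4 FP4 with FP8 scales

*Proof of Theorem 3.* Consecutive scales have the form $j\delta$ and $(j+1)\delta$ for an integer $j$, with threshold $(6j+3)\delta$. All but the three lowest thresholds have $j\ge3$.

Rescale so that $\delta=1$, and let $f=c\,e^{-\lambda z^2}$ and $t=6j+3$. If $j\ge3$ and $s\in[j,j+1]$, then $t/s\in[5,7]$. By (4), (7) and Lemma 4, the jump satisfies
$$J\ge2f(t)\int_j^{j+1}\Big(\tfrac34s^2-3(t-6s)^2\Big)ds=\frac{f(t)}2\,(3j^2+3j-35)>0. \tag{12}$$
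By linearity, **$J_k>0$ for every $k\ge4$ and every Gaussian scale mixture**.

For the remaining jumps, set $s_{\min}=1$ and let $f$ be any nonincreasing density.

*First threshold.* Since $0\le\ell_1\le\ell_0$, Chebyshev's integral inequality gives $0\ge J_1\ge-\int_0^3z^2f\ge-3$. For Gaussian $f$ we have $J_1<0$.

*Second threshold.* On $[0,2]$ the difference $\ell_2-\ell_1$ is nonnegative and has integral $1/8$. It vanishes on $[2,7]$ and equals $-4(z-7)$ on $[7,9]$. Hence
$$-8f(7)\le J_2\le\tfrac18f(0)-8f(9). \tag{13}$$

*Third threshold.* Put
$$Z(a)=\int_0^a(\ell_3-\ell_2)=a^3\big(\rho(a/3)-\rho(a/2)\big).$$
Since $\rho$ is nonincreasing on $(0,\frac94]$, we have $Z\ge0$ on $[0,\frac92]$. Comparing the two scaled grids shows that:

- $Z$ decreases on $[4.5,5.25]$ and equals $\frac18$ on $[5.25,7]$;
- $Z$ increases on $[7,8.5]$ and decreases on $[8.5,10.5]$, with $Z(9)=\frac{11}8$;
- $Z=-\frac{11}8$ on $[10.5,15]$.

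Integration by parts then gives
$$J_3\ge\tfrac18\big(f(\tfrac92)-f(9)\big)-\tfrac{11}8f(9). \tag{14}$$

Since $f(z)\le1/z$, the negative parts of the three jumps total at most $3+\frac87+\frac{11}{72}<5$. They can affect $G(M_{N-1})-G(M_{n-1})$ only if $M_{n-1}\le15$. This proves part 1.

For part 2, let $f\propto e^{-\lambda z^2}$. If $\lambda\le1/20$, then $e^{81\lambda}<64$, and (13) gives $J_2<0$. If $\lambda\ge1/20$, then $e^{60.75\lambda}>12$, and (14) gives $J_3>0$. In either case there is an $r\in\{1,2,3\}$ with $J_k\le0$ for $k\le r$ and $J_k>0$ for $k>r$. By (5),
$$\frac{D_{N+1}-D_N}{F_r^{N-1}}=\sum_kJ_k(1-F_k)\Big(\frac{F_k}{F_r}\Big)^{N-1}.$$
Every term is nondecreasing in $N$, and the terms with $k>r$ increase strictly to infinity. Take $N^*$ to be the first $N$ at which the sum is nonnegative. ∎

## 5 Mitigation strategies

### 5.1 Wider scales

Replacing UE4M3 by UE5M3 divides the bound in Theorem 3 by at least $2^{16}$. This gives a guarantee for the proposal of Fasoli et al. (2026) that is uniform over Gaussian scale mixtures and block sizes.

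On log-concave data, extra range does not remove the inversion. Take any consecutive scales $s<s'\le9s/8$, and let $f$ be uniform on $[0,a]$ with $a=5.2s$. The jump at their threshold is $a^2(\rho(a/s')-\rho(a/s))$. It is negative, because $\rho$ increases on $[4.4,5.3]$. The proof of (9) applies at points on either side of this threshold, and yields an inversion for i.i.d. log-concave data at any magnitude in the normal range of the scales.

### 5.2 Rounding rules

**Corollary 7.**

1. *The integer grid $\{0,\pm1,\dots,\pm m\}$ is monotone on unimodal laws under any step rule with $t_k\le(m+\frac12)s_{k-1}$ for all $k$. In particular, this holds in every finite scale format when $t/m$ is rounded up to a positive scale, with saturation at the top.*
2. *FP4 with the scale formats of Section 3.2 is monotone on Gaussian scale mixtures under the rule*
$$S(t)=\begin{cases}s_{\min},&t\le7s_{\min},\\ 2s_{\min},&7s_{\min}<t\le14s_{\min},\\ 4s_{\min},&14s_{\min}<t\le27s_{\min},\\ \text{the scale nearest to }t/6,&\text{otherwise.}\end{cases}$$

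*Proof.* For the integer grid, $W\ge0$ on $[0,m+\frac12]$. Integrating (7) by parts against a nonincreasing $f$ shows that every jump (4) is nonnegative.

For FP4, set $s_{\min}=1$. Then $\ell_2\ge\ell_1$ on $[0,7]$ and $\ell_4\ge\ell_2$ on $[0,14]$, so the first two jumps are nonnegative. The others are positive by (12). ∎

The second rule reads only the block maximum and keeps the stored format. It guarantees that refinement is safe. We do not claim that it has the lowest error at a fixed block size.

## 6 Conclusions

Quantized scales are only one source of inversion. With exact scales, the element format decides on which data finer is better: all unimodal laws for integer grids, all Gaussian scale mixtures for two exponent bits, and not even the Gaussian for three or more. For FP4 on Gaussian scale mixtures, the effect of FP8 scale rounding on monotonicity is confined to three thresholds and can be removed. These results concern the expected squared error of independent entries. They do not cover general correlated tensors or perplexity.

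## 7 Reproducibility statement

No result relies on simulation. Every decimal constant comes from a closed-form expression given in the text or the appendices.

## Appendix A. FP4: proof of Lemma 4

### A.1 The point $T=11/2$

Define
$$W_k(u)=\frac1{k!}\int_0^uW'(v)(u^2-v^2)^k\,dv.$$
Then $W_0=W$, $W_k'=2uW_{k-1}$ for $k\ge1$, and
$$e^{\lambda T^2}P(T,\lambda)=\sum_{k\ge0}W_k(T)\lambda^k. \tag{15}$$

Let $b_i=\frac14,\frac34,\frac54,\frac74,\frac52,\frac72,5$ be the cell boundaries. For $T\ge5$, summation over the cells gives
$$\int_0^TW'(v)v^{2k}dv=\frac{36T^{2k+1}}{2k+1}-\frac{6T^{2k+2}}{2k+2}-\frac{2k+3}{(2k+1)(2k+2)}\sum_ig_ib_i^{2k+2}.$$
At $T=11/2$, this formula and the binomial theorem give the following rounded values.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\int_0^TW'v^{2k}$ | 0.5625 | 21.74153646 | 774.456071 | 25532.25054 | 801705.615 |
| $W_k(T)$ | 0.5625 | −4.7259 | −13.092 | 105.90 | 1170.1 |

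We claim that $W_3\ge0$ on $[0,\frac{11}2]$. This implies $W_k(\frac{11}2)\ge0$ for all $k\ge3$. Direct integration gives
$$W_1(\tfrac74)=\tfrac7{96},\qquad W_1(\tfrac52)=\tfrac{85}{1536},\qquad W_1(\tfrac72)=\tfrac{661}{1536}.$$
We now follow the signs in (11).

- On $[0,\frac74]$, $W_1\ge0$. On $[\frac74,\frac52]$, $W_1$ rises and then falls, so it exceeds $0.055$. Thus $W_2\ge0$ on $[0,\frac52]$ and $W_2(\frac52)>0.17$.
- On $[2.5,2.65]$, the concave function $W$ lies above the line from $-\frac3{16}$ to $0$. So $W_1$ falls there by at most $2(2.65)(0.15)\frac3{32}<0.075$. It then rises, and falls to $W_1(\frac72)>0$. Hence $W_1\ge-0.02$ on $[\frac52,\frac72]$, and there $W_2>0.17-0.12>0$.
- On $[\frac72,4]$, we have $W\ge-\frac3{16}$, and $W\ge0$ beyond $3.61$. So $W_1$ falls by less than $0.15$ and stays positive. Hence $W_2,W_3\ge0$ on $[0,4]$.
- On $[4,\frac{11}2]$, the signs of $W$ are $+,-,+$. Since $W_1(4)>0>W_1(\frac{11}2)$, the function $W_1$ changes sign exactly once. So $W_2$ rises and then falls, changing sign once, and therefore $W_3$ rises and then falls. Since $W_3(\frac{11}2)>0$, the claim follows.

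With $v=10\lambda$, the series (15) at $T=11/2$ is therefore at least
$$0.5625-0.473v-0.131v^2+0.105v^3+0.116v^4.$$
Apply $v^4\ge2v^2-1$ and $v^3\ge3v-2$, and then $v^2\ge2v-1$. The result is at least $0.1355+0.044v$. In particular,
$$P(\tfrac{11}2,\lambda)\ge\tfrac1{20}\varphi(\tfrac{11}2). \tag{16}$$

### A.2 Other values of $T$

For $5\le T\le\frac{11}2$, inequality (16) gives
$$P(T,\lambda)\ge-\int_T^{11/2}6(6-u)\varphi\,du\ge\Big(\tfrac34-3(T-6)^2\Big)\varphi(T).$$

For $\frac{11}2\le T\le7$, let $Y(u)=\frac45-3(u-6)^2$. Then $Y'=W'$ and $Y(\frac{11}2)=\frac1{20}$. By (16) and integration by parts,
$$P(T,\lambda)\ge Y(T)\varphi(T)+2\lambda\int_{11/2}^TuY\varphi\,du.$$
On $[\frac{11}2,7]$ the function $Y$ changes sign once, from positive to negative, and $\int_{11/2}^7uY\,du=\frac3{64}>0$. So all partial integrals of $uY$ are nonnegative. Since $\varphi$ is positive and nonincreasing, the last integral in the display is nonnegative too. ∎

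## Appendix B. Two exponent bits: proof of Lemma 5

On a cell of width $g$ centered at a level $q$, if $W$ vanishes at the endpoints, then
$$W=\frac q2\Big(\frac{g^2}4-(u-q)^2\Big),\qquad \int uW\,du=\frac{q^2g^3}{12}. \tag{17}$$

### B.1 The case $y\ge2$, $\lambda\ge1$

Here $h\le\frac14$ and $m=8-4h\ge7$. The gaps are $h$, $2h$ and $4h$ on $[0,2]$, $[2,4]$ and $[4,m]$. By (10), $W$ is bounded below on these intervals by $0$, $-\frac34h^2$ and $-\frac{27}4h^2$.

The cells of the levels $h,2h,\dots,1$ lie in $[0,\frac98]$. By (17) they contribute at least $h^2/36$ to $\int uW$. Hence (8) gives
$$h^{-2}P(m,\lambda)\ge\frac\lambda{18}e^{-81\lambda/64}-\frac34e^{-4\lambda}-6e^{-16\lambda}.$$
This is positive, because $\lambda e^{175\lambda/64}>15>18(\frac34+6e^{-12})$.

### B.2 The case $y\ge2$, $\lambda\le1$

Since $2W'=2\varepsilon-u\varepsilon'$ and $\varepsilon(m)=0$,
$$2P(m,\lambda)=\int_0^m\varepsilon\psi\,du,\qquad \psi=2\varphi+(u\varphi)'.$$

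Consider an interval between two levels on which all gaps equal $g$. Put $K=\varepsilon^2/12-g^2\varepsilon/24$. This function is $C^1$, and $K$ and $K'$ vanish at the levels. Also $K''=\varepsilon-g^2/12$. Thus for any smooth $\chi$,
$$\int\varepsilon\chi=\frac{g^2}{12}\int\chi+\int K\chi'',\qquad -\frac{g^4}{192}\le K\le0. \tag{18}$$

We have $\psi''=2\lambda\big(11-(2\lambda u^2-4)^2\big)\varphi\le22\lambda\varphi$. Let $w$ equal $1$, $4$ and $16$ on the three intervals. Then (18) gives
$$\frac{24}{h^2}P(m,\lambda)\ge\int_0^mw\psi-\frac{h^2}{16}\int_0^m22\lambda w^2\varphi.$$
The first integral equals $2\int_0^m w\varphi-6\varphi(2)-48\varphi(4)+16m\varphi(m)$. Since $\int_a^\infty2\lambda\varphi\le\varphi(a)/a$, the second integral is at most $22\int_0^2\varphi+88\varphi(2)+704\varphi(4)$. Using $h^2/16\le1/256$,
$$\frac{24}{h^2}P(m,\lambda)\ge1.91\int_0^2\varphi+8\int_2^4\varphi+32\int_4^7\varphi-6.35\,\varphi(2)-50.75\,\varphi(4).$$

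Apply Jensen's inequality, in the variable $u^2$, on $[0,2]$ and on each unit interval of $[2,7]$. Also use the convexity bound $\varphi(2)\le\frac7{15}e^{-4\lambda/3}+\frac8{15}e^{-19\lambda/3}$. The right side is then at least $\varphi(4)\,(H(\lambda)-50.75)$, where
$$H(\lambda)=0.85e^{44\lambda/3}+4.6e^{29\lambda/3}+8e^{11\lambda/3}+32\big(e^{-13\lambda/3}+e^{-43\lambda/3}+e^{-79\lambda/3}\big).$$
The function $H$ is convex, with $H(\frac19)\approx57.82$ and $H'(\frac19)\approx13.7$. Its tangent at $\frac19$ shows that $H>56$ on $[0,\infty)$. So $P(m,\lambda)>0$.

### B.3 The case $y=0$

The levels are $0,1,2,4$. We have $W=\frac14-(u-2)^2$ on $[\frac32,3]$ and $W=\frac54-2(u-4)^2$ on $[3,4]$. Consider the signed measure $uW\,du$.

- On $[\frac12,\frac32]$ it is positive, with mass $\frac1{12}$ and mean of $u^2$ equal to $1.15$.
- On $[\frac32,\frac52]$ it is positive, with mass $\frac13$ and mean of $u^2$ equal to $4.15$.
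- On $[\frac{13}4,4]$ it is positive, with mass above $2.4$.
- Its negative part lies in $[\frac52,\frac{13}4]$. There $-W$ lies below the triangle with that base and apex $(3,\frac34)$. So the negative mass is at most $\frac9{32}\cdot\frac{35}{12}<0.83$.

Jensen's inequality and $e^a\ge1+a$ give
$$e^{6.25\lambda}\int_0^4uW\varphi\ge\frac5{12}+\frac98\lambda+2.4e^{-9.75\lambda}-0.83.$$
The right side is minimized where $e^{-9.75\lambda}=5/104$, and there it exceeds $0.05$. Since $W(4)>0$, equation (8) finishes the proof. ∎

## Appendix C. Three or more exponent bits: proof of Lemma 6

We use only that the floating-point grid extends to a level $m\ge64(2-h)$. The proof therefore also covers the FP8 formats whose top codes are reserved. Let $X$ be standard Normal.

### C.1 Comparison with unlimited range

Let $\varepsilon_\infty$ be the squared distance to $\{2^k(1+jh):k\in\mathbb Z,\ 0\le j<1/h\}$. Then $\varepsilon_\infty(2u)=4\varepsilon_\infty(u)$ and $\varepsilon_\infty(u)\le h^2u^2/4$. On $[1,m]$ we have $\varepsilon=\varepsilon_\infty$. On $[0,1]$ the difference $\varepsilon-\varepsilon_\infty$ is nonnegative, with integral $h^2/12-h^2/84=h^2/14$.

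Put $\Psi(t)=\mathbb E\,s^2\varepsilon_\infty(|X|/s)$ with $s=t/m$. Since $f\le\sqrt{2/\pi}$, equation (3) gives
$$\Psi(t)-\frac{h^2}4\mathbb E\big[X^2;|X|>t\big]\le G(t)\le\Psi(t)+0.057\,h^2\frac{t^3}{m^3}. \tag{19}$$

### C.2 The oscillation

Let $\omega=2\pi/\ln2$ and expand $\varepsilon_\infty(u)/u^2=\sum_{k\in\mathbb Z}a_ku^{i\omega k}$. Let $b$ range over the cell boundaries in $[1,2]$, where $\varepsilon''=2-2h\sum_b\delta_b$. For $k\ne0$, two integrations by parts give
$$a_k=\frac1{\ln2}\int_1^2\varepsilon(u)u^{-3-i\omega k}du=\frac{-2h\sum_bb^{-1-i\omega k}}{\ln2\,(1+i\omega k)(2+i\omega k)}.$$
The series converges absolutely, and $|a_k|\le h^2/4$. For $k=1$ the denominator has modulus below $58.68$. We bound $|a_1|$ from below in four cases.

- For $h=1$ the sum has modulus $\frac23$, so $|a_1|>0.0227$.
- For $h=\frac12$ it has modulus at least $\frac45-\frac47$, so $|a_1|>0.015h^2$.
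- For $h=\frac14$ it is approximately $-0.019-0.082i$, so $|a_1|>0.01h^2$.
- For $h\le\frac18$, equation (18) gives
$$|a_1|\ln2\ge\frac{h^2}{16|2+i\omega|}-\frac{h^4}{192}\cdot\frac{15}{64}\,|3+i\omega||4+i\omega|,$$
so $|a_1|>0.007h^2$.

Now $\Psi(t)=\sum_ka_k\mu_k(m/t)^{i\omega k}$, where $\mu_k=\mathbb E|X|^{2+i\omega k}$. From $\mathbb E|X|^r=2^{r/2}\Gamma(\frac{r+1}2)/\sqrt\pi$ and $|\Gamma(\frac12+iv)|^2=\pi/\cosh\pi v$, we get
$$|\mu_k|^2=\frac{1+\omega^2k^2}{\cosh(\pi\omega k/2)}.$$
Hence $|\mu_1|>0.0104$ and $\sum_{k\ge2}|\mu_k|<1.7\cdot10^{-5}$. So for some $\tau_1\in[5,10)$ and all $t>0$,
$$\Big|\Psi(t)-a_0-2|a_1\mu_1|\cos\big(\omega\ln(t/\tau_1)\big)\Big|\le8.5\cdot10^{-6}h^2. \tag{20}$$
The cosine has a maximum at $\tau_1$ and a minimum at $\tau_2=\sqrt2\,\tau_1$.

### C.3 Concentration of the maximum

Let $Q(t)=\Pr(|X|>t)$. For $\tau\ge5$, put $n(\tau)=\lceil1/Q(\tau)\rceil$, which exceeds $1.7\cdot10^6$, and $V=\ln(M_{n(\tau)}/\tau)$. The function $Q(t)e^{t^2/2}$ is decreasing. For $v\ge0$, the union bound therefore gives
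$$\Pr(V>v)\le1.001e^{-\tau^2v}.$$
For $0\le v\le2/\omega$ we have $(1-e^{-2v})/2\ge0.8v$, and so
$$\Pr(V<-v)\le\exp\big(-e^{\tau^2(1-e^{-2v})/2}\big)\le e^{-1-0.8\tau^2v}.$$
Since $1-\cos\omega V\le\frac{\omega^2}2\min(|V|,2/\omega)^2$, integrating these tails yields
$$\mathbb E\cos\omega V\ge1-\frac{130}{\tau^4},\qquad \mathbb E M_{n(\tau)}^3\le\tau^3\Big(1+\frac{3.003}{\tau^2-3}\Big).$$

### C.4 The inversion

Let $n_i=n(\tau_i)$, so that $n_1<n_2$. The two cosine expectations sum to at least $1.74$, and $\mathbb EM_{n_2}^3<3010$. For $X$ independent of $M_{n_1}$,
$$\mathbb E\big[X^2;|X|>M_{n_1}\big]\le\frac{36}{n_1+1}+\mathbb E\big[X^2;|X|>6\big]<2.2\cdot10^{-5}.$$
Combining (2), (19) and (20),
$$D_{n_1+1}-D_{n_2+1}\ge0.036|a_1|-h^2\Big(2.3\cdot10^{-5}+\frac{172}{m^3}\Big).$$
For $h=1$ we have $m\ge64$, and the right side exceeds $(8.1-6.9)\cdot10^{-4}$. For $h\le\frac12$ we have $m\ge96$, and it exceeds $(2.5-2.2)\cdot10^{-4}h^2$. Both are positive. ∎

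## Appendix D. An FP4 inversion at moderate block sizes

Use exact scales and i.i.d. entries. Let each magnitude be uniform on $[0,1]$ with probability $0.93$ and uniform on $[0,1.4]$ otherwise. This law is unimodal. Its distribution function is $0.98t$ on $[0,1]$ and $0.93+0.05t$ on $[1,1.4]$.

By Section 4.2, with $\rho(6)=7/1728$,
$$G(t)=\begin{cases}0.98\,\rho(6)t^3,&t\le1,\\ 0.93\,\rho(6/t)+0.05\,\rho(6)t^3,&1\le t\le1.4.\end{cases}$$
Using the table of extrema of $\rho$ and its values at the endpoints, $10^3G$ is:

- at least $3.96$ on $[1,1.2]$ and at least $2.85$ on $[1.2,1.4]$;
- at most $5.21$ on $[0,1.3]$ and at most $3.27$ on $[1.3,1.4]$.

Equation (2) now gives
$$10^3D_{32}\ge3.96\Big(0.99^{31}-\tfrac3{34}\,0.98^{31}\Big)+2.85\big(1-0.99^{31}\big)>3.47,$$
$$10^3D_{512}\le3.27+1.94\cdot0.995^{511}<3.43.$$
Blocks of 32 therefore have a larger MSE than blocks of 512, although the scales are not quantized.
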